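# DEEP POINTS IN MODELS OF FINITE HELLY NUMBER, AND THE CENTERPOINT THEOREM FOR CONVEX REGRESSION

Claude

*Autonomous unpublished manuscript*

We show that the existence of deep fits is governed by the Helly number $h$ of the level sets of the loss, rather than by the number of parameters. Under a closedness condition, every finite sample admits a fit of global depth at least $1/h$. No convexity, smoothness or finite dimension is needed. If observations may be pooled into graded groups, $1/h$ is the optimal constant in every model. The main application is nonparametric: for any regression sample with $d$ covariates there is a convex function of depth at least $1/(d+2)$ among all convex functions, and this constant is optimal without pooling. Further results cover other nonlinear classes and exact fit. For $d\le2$, under regularity conditions, we also bound the error of the deepest Lipschitz convex fit under contamination.

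## 1. Introduction and outline.

Rousseeuw and Hubert (1999) measured the depth of a regression fit by the number of observations that must be deleted before the fit becomes indefensible. Mizera (2002) extended this idea to any model in which each observation ranks the candidate fits. The basic question about such a notion is the centerpoint problem: does every sample admit a deep fit?

For location, Rado (1946) proved the bound $1/(1+\dim\Theta)$, where $\Theta$ is the parameter space. Amenta, Bern, Eppstein and Teng (2000) and Mizera (2002) proved it for linear regression, and Schnider and Soberón (2023) strengthened it to a partition theorem. In voting theory, Greenberg (1979) had obtained the same constant for continuous convex preferences on a compact convex set. He also treated finite sets of alternatives, as did Nakamura (1979).

These bounds vanish as the model grows, and they say nothing about nonparametric regression. Halfspace depth is known to degenerate in infinite dimensions [Dutta, Ghosh and Chaudhuri (2011)], and the nonparametric depth estimator of Gao (2020) works on a finite-dimensional sieve.

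We show that dimension can be replaced by the size $h$ of the largest minimal inconsistent system of requirements of the form "fit this observation at least this well." In convex models with $p$ parameters, $h\le p+1$. However, $h$ is finite in many models that are nonconvex, infinite-dimensional or both. For the class of all convex functions on $\mathbb R^d$ it is $d+2$. The optimal centerpoint constant of convex regression turns out to be $1/(d+2)$, the same as for affine regression.

Helly numbers have appeared before in centerpoint theorems for depths of halfspace type; see Basu and Oertel (2017), Molchanov and Nagy (2026) and the preprint *Halfspace depth on metric spaces* (2026). There the Helly property is applied directly to sets whose intersection is a depth region. That argument is unavailable here: already in linear regression, the level sets are convex and the depth regions need not be. We instead use the balancing principle behind Scarf's (1967) theorem on cooperative games to give each observation a tolerance, and apply the Helly property to these tolerances. The examples that prove optimality for convex regression are built on the stretched point sets of Bukh, Matoušek and Nivasch (2011).

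Section 2 contains the general theorem and its converse. Section 3 treats regression classes; its main result is Theorem 3.3. Section 4 gives statistical consequences. The proofs are collected in Section 5.

## 2. Depth and Helly numbers.

### 2.1. Preliminaries.

A *model* consists of a nonempty set $\Theta$, a sample space $\mathsf Z$, and a criterial function $F_z:\Theta\to[0,\infty)$ for each $z\in\mathsf Z$. Given a sample $z_1,\dots,z_n$, write $F_i=F_{z_i}$. The *global depth* of Mizera (2002) can be written as

$$
D(\vartheta)=\frac1n\min_{\vartheta'\in\Theta}\bigl|\{i:F_i(\vartheta)\le F_i(\vartheta')\}\bigr|. \tag{1}
$$

It never exceeds his local or tangent depth, so our lower bounds hold for those too, whenever they are defined.

A *level set* is a set $\{\vartheta:F_z(\vartheta)\le t\}$. The *Helly number* of the model is the least positive integer $h$ with the following property: a finite family of level sets has a common point whenever each subfamily of at most $h$ members has one. If there is no such integer, $h=\infty$.

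The model is *closed* if, for every finite list $z_1,\dots,z_k$, the set

$$
\{t\in\mathbb R^k:\text{ some }\vartheta\text{ satisfies }F_{z_i}(\vartheta)\le t_i\text{ for all }i\} \tag{2}
$$

is closed. Some condition of this kind is needed. If $F_z(\vartheta)=e^{-\vartheta}$ on $\mathbb R$, then $h=1$ but every fit has depth zero.

### 2.2. Existence of centerpoints.

**THEOREM 2.1.** *In a closed model with finite Helly number $h$, every finite sample admits a fit $\vartheta$ with $D(\vartheta)\ge1/h$.*

**EXAMPLE 1** (Parametric models). If $\Theta\subseteq\mathbb R^p$ and all level sets are convex, Helly's theorem gives $h\le p+1$. Location and linear regression, with a scalar or vector response, are closed models of this kind. So is any family of continuous quasiconvex criterial functions on a compact convex set, which is Greenberg's setting for preferences given by utility functions.

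### 2.3. Optimality.

Suppose that an observational unit may be a finite group of data points. The loss at each point is graded on a finite scale, and the unit is scored by its worst grade. Formally, the *pooled model* has the criterial functions

$$
\vartheta\mapsto\max_{j\le k}\varphi_j\bigl(F_{z_j}(\vartheta)\bigr),
$$

where $k$ and the $z_j$ are arbitrary, and each $\varphi_j$ is nonnegative, nondecreasing, left-continuous and takes finitely many values.

**THEOREM 2.2.** *For any model with Helly number $h\le\infty$, the infimum of $\max_\vartheta D(\vartheta)$ over all finite samples of the pooled model equals $1/h$.*

Thus a model has a centerpoint theorem for pooled observations exactly when its Helly number is finite.

### 2.4. General distributions.

For a probability $P$ on $\mathsf Z$, let

$$
D(\vartheta,P)=\inf_{\vartheta'}P\{z:F_z(\vartheta)\le F_z(\vartheta')\},
$$

where the sets on the right are assumed measurable.

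**THEOREM 2.3.** *Consider a closed model with finite Helly number $h$.*

(i) *If $P$ is a limit of empirical distributions, uniformly over these sets, then $\sup_\vartheta D(\vartheta,P)\ge1/h$.*

(ii) *If $\mathsf Z$ is separable metric, $\Theta$ is compact metric and $F_z(\vartheta)$ is jointly continuous, then every Borel probability $P$ admits $\vartheta$ with $D(\vartheta,P)\ge1/h$.*

In linear regression these sets form a Vapnik–Chervonenkis class, so (i) applies to every $P$. Letting $\vartheta'$ approach $\vartheta$ along a ray shows that tangent depth is at least $D(\vartheta,P)$. This recovers Theorem 3.3 of Mizera (2002).

## 3. Nonparametric regression.

### 3.1. Rules for Helly numbers.

Let $\Theta$ be a class $\mathcal F$ of real functions, and let $F_{(x,y)}(f)=|y-f(x)|$. Level sets are now given by constraints $a\le f(x)\le b$. We write $h(\mathcal F)$ for the Helly number.

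The model is closed if, for every design, the set of *fitted vectors* $(f(x_1),\dots,f(x_n))$ is closed. We call $\mathcal F$ *polyhedral* if this set is always a convex polyhedron.

**PROPOSITION 3.1.** *Let $V$ be a $p$-dimensional linear space of functions, so that $h(V)\le p+1$.*

(i) *The finite pointwise maxima of members of any class $\mathcal F$ have Helly number at most $h(\mathcal F)$.*

(ii) *A class closed under pointwise maxima and minima of pairs has Helly number at most $2$.*

(iii) *The functions $\varphi\circ v$, with $v\in V$ and $\varphi$ nondecreasing, form a closed model with $h\le2p+2$.*

(iv) *The quasiconvex functions on $\mathbb R^d$ form a closed model with $h\le d+2$.*

(v) *The functions on $\mathbb R$ that consist of at most $k$ pieces from $V$, with free breakpoints and jumps allowed, form a closed model with $h\le k(p+1)$.*

**COROLLARY 3.2.** *Every finite sample admits a fit whose depth within the class is at least the following.*

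| Class | Depth |
|---|---|
| Isotonic functions on a partially ordered set | $1/2$ |
| $L$-Lipschitz functions on a metric space | $1/2$ |
| Quasiconvex, or quasiconcave, functions on $\mathbb R^d$ | $1/(d+2)$ |
| Monotone single-index functions $\varphi(\beta^{\mathrm T}x)$ on $\mathbb R^d$ | $1/(2d+2)$ |
| Piecewise polynomials of degree less than $p$ with at most $k$ pieces, jumps allowed | $1/(k(p+1))$ |

We do not claim that all these constants are optimal without pooling.

### 3.2. Convex regression.

**THEOREM 3.3.** *Let $d\ge1$ and let $\mathcal F$ be the class of all convex functions on $\mathbb R^d$.*

(i) *The class is polyhedral, $h(\mathcal F)\le d+2$, and every finite sample admits a convex $f$ with $D(f)\ge1/(d+2)$.*

(ii) *For every $\varepsilon>0$ there is a finite sample, with covariates in general position, for which every convex $f$ has $D(f)\le1/(d+2)+\varepsilon$.*

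Part (ii) involves no pooling and does not follow from Theorem 2.2. Its difficulty is the flexibility of convex functions. They interpolate any responses at covariates in convex position, and they can have many affine pieces, each contributing to the depth.

### 3.3. Smoothness classes.

For smoothness classes we obtain a centerpoint theorem in which the fit may be rougher than its competitors by a constant factor. Let $\|\cdot\|$ be the norm of $C^{m-1,1}(\mathbb R^d)$, the space of functions whose derivatives of order at most $m-1$ are bounded and Lipschitz.

**THEOREM 3.4.** *There are constants $h$ and $C$, depending only on $m$ and $d$, with the following property. For every sample of size $n$ and every $M>0$, there is $f$ with $\|f\|\le CM$ such that each $g$ with $\|g\|\le M$ satisfies $|y_i-f(x_i)|\le|y_i-g(x_i)|$ for at least $n/h$ indices.*

We do not know whether $C=1$ is possible in general. Some familiar classes have no centerpoint theorem.

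**EXAMPLE 2** (Kernel balls). Let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space with a strictly positive definite kernel. Take distinct covariates and responses larger than all attainable fitted values. The fitted vectors form a solid ellipsoid. At any point of it, there is an inward direction that increases all coordinates but at most one. Hence every fit has depth at most $1/n$.

## 4. Exact fit and maximum depth estimators.

### 4.1. Comparisons without ties.

Definition (1) counts ties in favor of the fit. A nonparametric competitor can alter the fit locally and tie everywhere else, so a guarantee that ignores ties is more informative.

**THEOREM 4.1.** *Let $\mathcal F$ be polyhedral with Helly number at most $h$. Every finite sample admits $f\in\mathcal F$ such that, for all $g\in\mathcal F$,*

$$
\bigl|\{i:F_i(g)<F_i(f)\}\bigr|\le(h-1)\,\bigl|\{i:F_i(g)>F_i(f)\}\bigr|. \tag{3}
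$$

*If some member of $\mathcal F$ interpolates all but $k$ observations, then any such $f$ interpolates all but at most $hk$.*

In particular, every sample has a convex fit such that no convex modification helps more than $d+1$ observations for each one it harms. By Theorem 3.3(ii), the factor $d+1$ is optimal. The exact fit property holds for every design, whatever the leverage of the outliers.

### 4.2. The deepest convex fit.

Let $\mathcal C_L$ be the class of convex $L$-Lipschitz functions on $\mathbb R^d$ with $|f(0)|\le L$. Consider $n$ independent copies of $(X,Y)$, where $Y=f_0(X)+e$ and $f_0\in\mathcal C_L$. We assume, for some constant $A$, that:

- $X$ takes values in $[0,1]^d$ and has a density between $1/A$ and $A$ there;
- the conditional distribution function $G_x$ of $e$ is $A$-Lipschitz, with $G_x(0)=\frac12$ and $|G_x(s)-\frac12|\ge\min(|s|,1)/A$.

No moments are assumed. At most $\varepsilon n$ observations are then replaced arbitrarily. Let $\hat f$ maximize over $\mathcal C_L$ the depth in the altered sample, with all convex functions as competitors.

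**THEOREM 4.2.** *If $d\le2$, then under these assumptions*

$$
\mathbb E\int_{[0,1]^d}|\hat f-f_0|\le C\bigl(n^{-2/(d+4)}+\varepsilon\bigr),
$$

*where $C$ depends only on $A$ and $L$.*

The exponent is the usual minimax exponent of convex regression on a cube; see Han and Wellner (2016).

## 5. Mathematical details.

### 5.1. Balanced tolerances.

The first lemma is a form of the principle of Scarf (1967). Its derivation from Kakutani's theorem is in the spirit of Shapley and Vohra (1991). Aharoni and Fleiner (2003) used Scarf's principle in a related way to obtain fractional stable matchings.

**LEMMA 5.1.** *For $\alpha$ in a finite nonempty set, let $S_\alpha$ be a nonempty subset of $\{1,\dots,n\}$ and $g_\alpha$ a continuous function on $[0,K]^n$, where $K>0$. Call $\alpha$ active at $t$ if it maximizes $g_\alpha(t)$. Suppose that, whenever $t$ has a zero coordinate, no active $\alpha$ has an index $i\in S_\alpha$ with $t_i=K$. Then there are a point $t$ and weights $w_\alpha\ge0$, carried by the $\alpha$ active at $t$, such that*

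$$
\sum_{\alpha:\,i\in S_\alpha}w_\alpha=1\qquad\text{for every }i. \tag{4}
$$

PROOF. For a probability vector $v=(v_\alpha)$, put $b_i(v)=\sum_{\alpha:i\in S_\alpha}v_\alpha/|S_\alpha|$. Then $\sum_ib_i(v)=1$. Assign to $(v,t)$ the set of all pairs $(v',t')$ in which $v'$ is a probability vector carried by the $\alpha$ active at $t$, and $t'$ maximizes $\sum_it'_i(b_i(v)-1/n)$ over $[0,K]^n$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(v,t)$.

Suppose that $b(v)$ is not constant. Then $b_i(v)>1/n>b_j(v)$ for some $i$ and $j$, so $t_i=K$ and $t_j=0$. As $b_i(v)>0$, the index $i$ belongs to an active set, contrary to the hypothesis. Hence all $b_i(v)$ equal $1/n$, and $w_\alpha=nv_\alpha/|S_\alpha|$ satisfies (4). □

The next proposition makes no assumption on the Helly number.

**PROPOSITION 5.2.** *In a closed model, for every sample and every positive integer $h$, there are tolerances $\tau_i\in[0,\infty]$ such that:*

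(a) *any $h$ or fewer of the constraints $F_i(\vartheta)\le\tau_i$ have a common solution;*

(b) *every $\vartheta'\in\Theta$ satisfies $F_i(\vartheta')\ge\tau_i$ for at least $n/h$ indices.*

PROOF. Put $\tilde F_i=F_i/(1+F_i)$, which takes values in $[0,1)$. For each index set $S$ with $1\le|S|\le h$, define on $\mathbb R^n$

$$
u_S(t)=\inf_{\vartheta}\max_{i\in S}\bigl(\tilde F_i(\vartheta)-t_i\bigr),\qquad
g_S(t)=\min\Bigl\{u_S(t),\ \min_{i\in S}(2-t_i)\Bigr\}.
$$

These functions are Lipschitz. If $t_j=0$, then $g_{\{j\}}(t)\ge0$. If $t_i=3$ for some $i\in S$, then $g_S(t)\le-1$. So Lemma 5.1 applies with $K=3$ and gives $t$ and weights $w_S$.

Adding a constant to all coordinates of $t$ subtracts that constant from every $g_S$. After such a shift, all $g_S(t)\le0$, with equality whenever $w_S>0$. The singletons show that all $t_i\ge0$. Put $\tau_i=t_i/(1-t_i)$ if $t_i<1$, and $\tau_i=\infty$ otherwise.

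For (a), constraints with $\tau_i=\infty$ can be ignored. If $t_i<1$ throughout $S$, then $g_S(t)\le0$ forces $u_S(t)\le0$. The constraints in $S$ are therefore solvable after an arbitrarily small relaxation. By closedness they are solvable as they stand.

For (b), let $J=\{i:F_i(\vartheta')\ge\tau_i\}$. If $w_S>0$, then $u_S(t)\ge0$, so $J$ meets $S$. By (4),

$$
|J|=\sum_Sw_S|S\cap J|\ge\sum_Sw_S\ge\frac1h\sum_Sw_S|S|=\frac nh.\qquad\square
$$

### 5.2. The general theorems.

PROOF OF THEOREM 2.1. Take the tolerances of Proposition 5.2. By (a) and the Helly property, some $\vartheta$ satisfies $F_i(\vartheta)\le\tau_i$ for all $i$. By (b), $D(\vartheta)\ge1/h$. □

PROOF OF THEOREM 2.2. Pooled level sets are finite intersections of original level sets, so the pooled model has Helly number at most $h$. It is closed, because its criterial functions take finitely many values. Theorem 2.1 gives the lower bound.

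The upper bound is trivial for $h=1$. Otherwise there are level sets $K_j=\{F_{z_j}\le t_j\}$, indexed by $j\in\mathbb Z/k\mathbb Z$, that have no common point although any $k-1$ of them have one. Here we can take $k=h$ if $h$ is finite, and $k$ arbitrarily large if not. Choose $\vartheta_j$ lying in all these sets except $K_j$.

We form a Condorcet cycle, as in the finite case of Greenberg (1979). Let $\langle j\rangle\in\{1,\dots,k\}$ represent $j$ modulo $k$, and take the $k$ pooled observations

$$
H_a(\vartheta)=\max_j\ \langle j-a\rangle\,\mathbf 1\{F_{z_j}(\vartheta)>t_j\},\qquad a\in\mathbb Z/k\mathbb Z.
$$

Any $\vartheta$ lies outside some $K_j$. For every $a\ne j-1$,

$$
H_a(\vartheta_{j-1})=\langle j-a\rangle-1<H_a(\vartheta).
$$

Hence $D(\vartheta)\le1/k$. □

PROOF OF THEOREM 2.3. In (i), the empirical depths converge uniformly in $\vartheta$, so Theorem 2.1 applies. In (ii), take empirical distributions $P_\nu$ converging weakly to $P$, and fits $\vartheta_\nu$ with $D(\vartheta_\nu,P_\nu)\ge1/h$. Along a subsequence, $\vartheta_\nu\to\vartheta$, and so $P_\nu\otimes\delta_{\vartheta_\nu}$ converges weakly to $P\otimes\delta_\vartheta$. For each $\vartheta'$, apply the portmanteau theorem to the closed set $\{(z,\eta):F_z(\eta)\le F_z(\vartheta')\}$. □

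### 5.3. Regression classes.

Allowing closed half-lines as constraints does not change $h(\mathcal F)$. Indeed, choose a solution for each of the finitely many small subsystems, and truncate the half-lines so that these solutions remain valid.

PROOF OF PROPOSITION 3.1. Consider constraints $a_i\le f(x_i)\le b_i$ such that every subsystem of the asserted size is solvable. We solve the whole system.

(i) Fix $i$. Keep constraint $i$ and drop the lower bounds of all the others. Any $h(\mathcal F)$ of the resulting constraints are solvable in $\mathcal F$: take a maximum that solves the corresponding original constraints, and select a constituent that is largest at $x_i$. Hence some $f_i\in\mathcal F$ solves them all. Then $\max_if_i$ solves the original system.

(ii) This is the familiar two-point interpolation property of lattices. If $f_{ij}$ solves constraints $i$ and $j$, then $\max_i\min_jf_{ij}$ solves them all.

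(iii) Any solution $\varphi\circ v$ has $v(x_i)>v(x_j)$ whenever $a_i>b_j$. Each such condition is convex in $v$ and involves two observations. By Helly's theorem, some $v$ satisfies all of them. Take $\varphi(s)=\max\{a_i:v(x_i)\le s\}$, with value $\min_ia_i$ if the set is empty. The fitted vectors form a finite union of closed cones, one for each weak ordering of the design induced by $V$.

(iv) No $x_i$ lies in $\operatorname{conv}\{x_j:b_j<a_i\}$, for otherwise Carathéodory's theorem would give an unsolvable subsystem of size at most $d+2$. Let $f(x)$ be the least $s$ with $x\in\operatorname{conv}\{x_j:b_j\le s\}$, and $\max_jb_j$ if there is none. This is a quasiconvex solution. The same construction shows that $v$ is a fitted vector exactly when $v_i\le\max_{j\in J}v_j$ whenever $x_i\in\operatorname{conv}\{x_j:j\in J\}$. These conditions are closed.

(v) By Helly's theorem, the constraints at any single design value are solvable in $V$. Let $s_1$ be the least design value. Let $s_{j+1}>s_j$ be the first design value for which the constraints on $[s_j,s_{j+1}]$ are not solvable in $V$. If $s_{k+1}$ existed, we could choose at most $p+1$ inconsistent constraints from each of these $k$ intervals. A solution of the chosen constraints would place $s_1,\dots,s_{k+1}$ in different pieces, which is impossible. So $k$ pieces suffice. The fitted vectors form a finite union of linear spaces. □

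Corollary 3.2 follows from Theorem 2.1. In its first two cases, the fitted vectors are described by pairwise linear inequalities, so the models are closed.

PROOF OF THEOREM 3.3(i). A vector $v$ is fitted by a convex function exactly when there are $\xi_i\in\mathbb R^d$ with $v_j\ge v_i+\xi_i^{\mathrm T}(x_j-x_i)$ for all $i,j$. The class is therefore polyhedral, and it has the same fitted vectors as the finite maxima of affine functions. Apply Proposition 3.1(i) and Theorem 2.1. □

PROOF OF THEOREM 3.4. By scaling, let $M=1$. We use Theorem 3(B) of Fefferman, Israel and Luli (2016), which gives $k$ and $C$, depending only on $m$ and $d$, with the following property. Let closed convex sets $K(x)\subseteq\mathbb R$ be given for $x\in E\subseteq\mathbb R^d$. If the requirements $f(x)\in K(x)$ can be met with $\|f\|\le1$ on every subset of $E$ of size at most $k$, then they can be met on all of $E$ with $\|f\|\le C$.

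The unit ball is a closed model by the Arzelà–Ascoli theorem. Apply Proposition 5.2 to it with $h=2k$. For a design point $x$, let $K(x)$ be the intersection of the intervals $\{s:|y_i-s|\le\tau_i\}$ with $x_i=x$. This is already the intersection of at most two of them. By (a) and the quoted theorem, some $f$ with $\|f\|\le C$ meets all the tolerances. Now use (b). □

### 5.4. A stretched design.

Let $d\ge2$, and let $M,Q\ge2$ be integers. We label $n=M^{d-1}Q$ observations by the words

$$
p\in\{1,\dots,M\}^{d-1}\times\{1,\dots,Q\}.
$$

Order the words lexicographically, and let $\rho(p)$ be the rank of $p$. A *block* is a set of $Q$ labels sharing their first $d-1$ letters. There are $B=M^{d-1}$ blocks.

The *type of $q$ relative to $p\ne q$* is defined as follows. It is $d$ if $q>p$. It is $k-1$ if $q<p$ and the two words first differ in position $k$.

The next lemma is an instance of Lemmas 1.3 and 1.4 of Bukh, Matoušek and Nivasch (2011). We include a proof because we also need general position, meaning that any $d+1$ of the points are affinely independent.

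**LEMMA 5.3.** *There are points $x_p\in\mathbb R^d$ in general position such that, for $p\notin S$, the point $x_p$ lies in $\operatorname{conv}\{x_q:q\in S\}$ exactly when $S$ contains all types $0,\dots,d$ relative to $p$.*

PROOF. Let $\pi_j$ be the rank in the lexicographic order in which letters are compared as usual in positions $1,\dots,j$, and in reverse in later positions. The type of $q$ relative to $p$ is then the largest $j$ with $\pi_j(q)>\pi_j(p)$, or $0$ if there is none.

We prove by induction the corresponding assertion in $\mathbb R^j$, with types computed from $\pi_1,\dots,\pi_j$. For $j=1$, take $x_p=\pi_1(p)$. Given suitable points $x'_p\in\mathbb R^{j-1}$, put $x_p=(x'_p,T^{\pi_j(p)})$ with $T$ large. Each determinant that tests affine independence is a nonzero polynomial in $T$, so general position holds for large $T$.

Split $S$ into $S^+$ and $S^-$ according as $\pi_j(q)$ is larger or smaller than $\pi_j(p)$. If either part is empty, then a type is missing and $x_p$ is outside the hull. Otherwise, consider the section of the hull at the height of $x_p$. It is the convex hull of points $(1-\lambda)x'_q+\lambda x'_r$, one for each $q\in S^-$ and $r\in S^+$, with $0<\lambda\le1/T$. As $T\to\infty$, it converges to $\operatorname{conv}\{x'_q:q\in S^-\}$.

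By general position, $x'_p$ is not on the boundary of this limit. So for large $T$, it lies in the section exactly when it lies in the limit. By induction, this happens exactly when $S^-$ contains the types $0,\dots,j-1$. The set $S^+$ supplies type $j$. □

Fix these points. For an affine function $\ell$, write $\|\ell\|=\max_p|\ell(x_p)|$. The maximum of $|\ell|$ over any $d+1$ design points is an equivalent norm. Hence there is $c>0$ such that, for every $\ell$,

$$
|\ell(x_p)|<c\|\ell\|\quad\text{for at most }d\text{ labels }p. \tag{5}
$$

The responses are $y_p=-R^{\rho(p)}$. We choose $R>1/c$ so large that

$$
y_p>\sum_{q\in S}\lambda_qy_q \tag{6}
$$

whenever $x_p=\sum_{q\in S}\lambda_qx_q$ is a convex combination of $d+1$ other design points. This is possible because there are finitely many such combinations, all their coefficients are positive, and each $S$ contains a label $q>p$.

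### 5.5. Optimality in convex regression.

Fix a convex $f$ and use the sample of Section 5.4. Call a label $p$ *positive*, *zero* or *negative* according to the sign of $y_p-f(x_p)$.

An *obstruction* is a pair $(p,S)$, where $p$ is positive, $S$ consists of $d+1$ negative labels, $x_p$ lies in the simplex spanned by $S$, and $f$ is affine on that simplex. By Lemma 5.3, $S$ then has exactly one label of each type relative to $p$.

**LEMMA 5.4.** *If a set $W$ of labels contains no zero label and no obstruction, then some convex function has a strictly smaller absolute residual than $f$ at every label in $W$.*

PROOF. For a positive $p\in W$, take an affine function $u$ supporting $f$ at $x_p$. Let $N$ be the set of negative $q\in W$ with $u(x_q)=f(x_q)$. If $x_p$ were in the hull of these points, Carathéodory's theorem and general position would give an obstruction. So some affine function $v$ is positive at $x_p$ and negative on $N$.

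For small $s>0$, the function $u_p=u+sv$ exceeds $f$ at $x_p$ and lies below $f$ at every negative label of $W$. Thus $g=\max(f-1,\max_pu_p)$ is convex, and $g-f$ has the sign of the residual throughout $W$. Take $(1-s)f+sg$ with $s>0$ small. □

PROOF OF THEOREM 3.3(ii). For $d=1$, take distinct $x_i$ and $y_i=-x_i^2$. The residual function of a convex $f$ is strictly concave. It has at most two zeros, and its other signs form three runs, negative, positive and negative, some possibly empty. Delete the zeros and the shortest run. The remaining signs are those of an affine function, and adding a small multiple of it to $f$ improves all remaining residuals. So $D(f)\le1/3+2/n$.

Now let $d\ge2$, and take the sample of Section 5.4. We delete labels until Lemma 5.4 applies. If all labels are negative, it applies at once. Otherwise, let $p^*$ be the largest nonnegative label.

*Step 1. Almost all blocks have a simple sign pattern.* Call a block *occupied* if it contains a nonnegative label. A label outside a block has the same type relative to all members of the block, and this type belongs to $\{0,\dots,d-2,d\}$. Call an occupied block *regular* if each of these $d$ types is represented by a nonnegative label outside it. Every regular block precedes the block of $p^*$.

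Only the last occupied block lacks type $d$. For $k\le d-1$, two occupied blocks that both lack type $k-1$ cannot differ in position $k$ alone, so there are at most $M^{d-2}$ such blocks. Hence at most $dM^{d-2}$ occupied blocks are not regular. Delete them, at a cost of at most $dn/M$ labels.

In a regular block, let $q$ be nonnegative and let $p>q$ belong to the same block. Then $q$ has type $d-1$ relative to $p$. So $x_p$ is a convex combination of $d+1$ points with nonnegative labels. By convexity and (6), $p$ is positive. Thus a regular block consists of negative labels, then at most one zero label, then positive labels. Delete these zero labels, at most $B$ in all.

*Step 2. The obstructions of one block use one affine piece.* Let $a$ be a regular block. By Step 1, each negative label has the same type relative to all positive labels of $a$.

Suppose that $a$ has an obstruction, meaning an obstruction $(p,S)$ with $p\in a$. By Lemma 5.3 and general position, its simplex contains all positive points of $a$ in its interior. Consequently $f$ agrees with one and the same affine function $\ell_a$ on the simplices of all obstructions of $a$. By convexity, $\ell_a\le f$ everywhere. All labels of these obstructions belong to

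$$
C_a=\{q:f(x_q)=\ell_a(x_q)\}.
$$

For each such block, delete the labels with $|\ell_a(x_q)|<c\|\ell_a\|$. By (5) there are at most $d$ of them. For each pair of such blocks with $\ell_a\ne\ell_b$, delete $C_a\cap C_b$. By general position this set has at most $d$ elements.

So far we have deleted at most $dn/M+3dB^2$ labels. Say that an obstruction *survives* if none of its labels has been deleted.

*Step 3. One affine piece serves at most one block.* Suppose that blocks $a<b$ have surviving obstructions $(p,S)$ and $(p',S')$, and that $\ell_a=\ell_b=\ell$. Since $\ell(x_{p^*})\le f(x_{p^*})\le y_{p^*}$, we have $\|\ell\|\ge R^{\rho(p^*)}$. Every undeleted label $q<p^*$ therefore satisfies

$$
|\ell(x_q)|\ge cR^{\rho(p^*)}>|y_q|.
$$

If such a label is also negative and lies in $C_a$, then $\ell(x_q)>y_q$, and hence $\ell(x_q)>0$.

Let $q'$ be the member of $S'$ of type $d-1$ relative to $p'$. It lies in block $b$, so $p<q'<p^*$. Replace the member of $S$ of type $d$ by $q'$. The new set still contains every type relative to $p$, so its simplex contains $x_p$. All its labels are negative, undeleted, smaller than $p^*$ and in $C_a=C_b$. Therefore $\ell(x_p)>0$. But $p$ is positive, so $\ell(x_p)=f(x_p)<y_p<0$, a contradiction.

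*Step 4. Counting.* Consider the blocks $a$ that have a surviving obstruction. By Steps 2 and 3, the undeleted parts of their sets $C_a$ are pairwise disjoint. Each of these parts contains $d+2$ disjoint classes: the positive labels of $a$, and the negative labels of each of the $d+1$ types. Every surviving obstruction of $a$ meets every class.

For each $a$, delete the smallest class. This costs at most $n/(d+2)$ labels in total and leaves no obstruction. By Lemma 5.4,

$$
D(f)\le\frac1{d+2}+\frac dM+\frac{3dM^{d-1}}Q.
$$

The sample does not depend on $f$. Choose $M$ large, and then $Q$ large. □

### 5.6. Exact fit and rates.

PROOF OF THEOREM 4.1. For each set of at most $h$ observations, the set (2) is a nonempty polyhedron that is stable under increasing coordinates. It is therefore described by finitely many inequalities $c^{\mathrm T}t\ge b$ with $c\ge0$ and $\sum_ic_i=1$. List all these inequalities, together with the inequalities $t_i\ge0$, as $c_\alpha^{\mathrm T}t\ge b_\alpha$. The support $S_\alpha$ of $c_\alpha$ has at most $h$ elements.

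Put $g_\alpha(t)=b_\alpha-c_\alpha^{\mathrm T}t$ on $[0,K]^n$. If $t$ has a zero coordinate, then some $g_\alpha(t)\ge0$. For large $K$, we have $g_\alpha(t)<0$ whenever $t_i=K$ for some $i\in S_\alpha$. So Lemma 5.1 applies. After adding a constant to all coordinates, $t$ satisfies every inequality, with equality whenever $w_\alpha>0$. The Helly property gives $f$ with $F_i(f)\le t_i$ for all $i$.

Given $g\in\mathcal F$, let $I$ and $J$ be the index sets on the left and right of (3). If $w_\alpha>0$, then

$$
\sum_ic_{\alpha i}F_i(g)\ge b_\alpha=c_\alpha^{\mathrm T}t\ge\sum_ic_{\alpha i}F_i(f).
$$

So $S_\alpha$ meets $J$ whenever it meets $I$, and hence $|S_\alpha\cap I|\le(h-1)|S_\alpha\cap J|$. Multiply by $w_\alpha$, sum, and use (4) to obtain (3).

If $g$ interpolates all but $k$ observations, then $|J|\le k$. Every observation missed by $f$ is either missed by $g$ or belongs to $I$. There are at most $k+(h-1)k$ of these. □

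PROOF OF THEOREM 4.2. We use three standard facts; see van der Vaart and Wellner (1996), Corollaries 2.7.9 and 2.7.10 and Theorem 2.14.2.

- For $d\le2$, the compact convex subsets of a fixed bounded set have $L_2$ bracketing entropy at most $C/\delta$, under any distribution with bounded density.
- On the cube, $\mathcal C_L$ has sup-norm entropy at most $C\delta^{-d/2}$.
- For a class bounded by one, the expected supremum of the centered sums of $n$ independent terms is at most $C\sqrt n$ times the bracketing entropy integral.

Let $\eta=n^{-2/(d+4)}$, so that $n^{-1/2}\eta^{-d/4}=\eta$. Let $D$ denote depth in the unaltered sample. Altering the sample changes each depth by at most $\varepsilon$.

*A fit of depth nearly $1/2$.* Following Dudley (1974), choose $O(\eta^{-d/2})$ pairs $(x_j,v_j)$ with $v_j\in\partial f_0(x_j)$, such that the points $x_j+v_j$ form a $\sqrt\eta$-net of $\{x+v:x\in[0,1]^d,\ v\in\partial f_0(x)\}$. Include a pair with $x_j=0$. The maximum $f_1$ of the corresponding supporting functions lies in $\mathcal C_L$. For $x$ in the cube, $v\in\partial f_0(x)$ and a suitable $j$,

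$$
0\le f_0(x)-f_1(x)\le(v-v_j)^{\mathrm T}(x-x_j)\le\tfrac14|x+v-x_j-v_j|^2\le\eta.
$$

The cube splits into $O(\eta^{-d/2})$ convex cells on which $f_1$ is affine. For convex $g$, the part $E$ of a cell where $g\le f_1$ is convex. Put $\sigma_i=\operatorname{sgn}(Y_i-f_1(X_i))$. Among the $n_j$ observations in cell $j$, the number improved by $g$ is at most

$$
\frac{n_j}2+\frac12\sum_{X_i\in\text{cell }j}\sigma_i\bigl(1-2\cdot\mathbf 1_E(X_i)\bigr).
$$

Here $|\mathbb E(\sigma_i\mid X_i)|\le2A\eta$. Condition on which observations fall in the cell, and place the cell affinely between two fixed concentric balls. The conditional density is then bounded by a constant depending only on $A$. The first and third facts bound the expected supremum of the sum over $E$ by $C(n_j\eta+\sqrt{n_j})$. Summing over cells and using the Cauchy–Schwarz inequality gives

$$
\mathbb E D(f_1)\ge\tfrac12-C\eta. \tag{7}
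$$

*Distant fits are shallow.* Let $f\in\mathcal C_L$ and $\Delta=f_0-f$. A small step from $f$ toward $f_0+s$ improves each observation with $(e_i+\Delta(X_i))(\Delta(X_i)+s)>0$. Average over $s$ uniform on $[-\eta,\eta]$. Let $\phi(u)$ be the probability that $u+s>0$, and let $\chi(u)=\min(u_+/\eta,1)$. We obtain

$$
1-D(f)\ge\frac1n\sum_i\psi(e_i,\Delta(X_i)),
$$

where $\psi(e,u)=\phi(u)\chi(e+u)+(1-\phi(u))\chi(-e-u)$. This function takes values in $[0,1]$ and is $(3/\eta)$-Lipschitz in $u$. The assumptions on $G_x$ give

$$
\begin{aligned}
\mathbb E\bigl(\psi(e,u)\mid X=x\bigr)&\ge\tfrac12+(2\phi(u)-1)\bigl(\tfrac12-G_x(-u)\bigr)-A\eta\\
&\ge\tfrac12+\min(|u|,1)/A-2A\eta.
\end{aligned}
$$

By the second fact, the functions $\psi(e,\Delta(x))$ have sup-norm entropy at most $C(\eta\delta)^{-d/2}$. By the third, their empirical means deviate from their expectations by at most a random variable $Z$ with $\mathbb EZ\le C\eta$. Since $\Delta$ is uniformly bounded on the cube, for all $f\in\mathcal C_L$,

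$$
\int_{[0,1]^d}|f-f_0|\le C\bigl(\tfrac12-D(f)+2A\eta+Z\bigr).
$$

Finally, $D(\hat f)\ge D(f_1)-2\varepsilon$, and (7) completes the proof. □
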